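\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Distributionally Robust Reconstruction Is Variational Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reconstruction operator for an inverse problem can be learned end to end, or defined by minimizing a least-squares term plus a regularizer. The second form is easier to analyze but looks far more restrictive. We show that it loses nothing under distributionally robust perturbations of the measurements. For every bounded linear forward operator between separable Hilbert spaces, every prior with finite second moment and every Wasserstein radius, the minimax risk over all measurable reconstructions is attained exactly by a Tikhonov method with a strongly convex objective. This follows from a complete class theorem that does not involve the prior: every reconstruction is dominated by the Tikhonov method that uses its dual potential as regularizer. As a consequence, the optimal regularizer solves a convex program instead of a bilevel problem. In finite dimensions, we also prove the complete class theorem for the Sinkhorn objective used in training. There the minimax reconstruction is unique, so networks whose risks approach the optimum must converge to a variational method. Finally, we construct one nonconvex regularizer that is optimal up to a universal constant at all Wasserstein radii, even for nonlinear forward operators.
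\end{abstract}

\section{Introduction}
In an inverse problem, a signal $x\in X$ has to be estimated from a perturbed version $v\in Y$ of its measurement $Hx$. The classical estimate is variational:
\begin{equation}\label{eq:tik}
G_R(v)=\argmin_{u\in X}\ \|Hu-v\|^2+R(u).
\end{equation}
Data-driven methods either learn the regularizer $R$, or give up the form \eqref{eq:tik} and learn a map $G:Y\to X$ directly. The first option keeps an explicit model of the measurement process, but usually leads to a nonconvex bilevel training problem. The second is more flexible and tends to be more accurate in experiments \cite{hertrich}. It is natural to ask whether the variational form itself costs accuracy.

We study this question for distributionally robust optimization (DRO). Van Maarschalkerwaart, Mukherjee, Brune and Carioni \cite{source} proposed to fix the law $\mu$ of the signal and let an adversary change the conditional law of the measurement. For noise-free reference pairs $(x,Hx)$, as in their experiments, the problem reads
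\begin{equation}\label{eq:dro}
V(\eps)=\inf_{G}\ \sup\big\{\E\|G(v)-x\|^2:\ x\sim\mu,\ \E\|v-Hx\|^2\le\eps\big\}.
\end{equation}
They express the inner supremum through the dual potential
\begin{equation}\label{eq:pot0}
\phi_{\lambda,G}(x)=\sup_{v\in Y}\ \|G(v)-x\|^2-\lambda\|v-Hx\|^2,
\end{equation}
and bound it using the Lipschitz constant of $G$. They then train networks on an entropic (Sinkhorn) version of \eqref{eq:dro}. Their guiding idea is that robustness in \eqref{eq:dro} plays the role of regularization in \eqref{eq:tik}. Their bound supports this idea, but does not identify the optimal reconstruction.

We show that the correspondence is exact. Given any reconstruction $G$, put
\[
\widehat G(v)=\argmin_{u\in X}\ \lambda\|Hu-v\|^2+\phi_{\lambda,G}(u).
\]
However irregular $G$ is, this objective is strongly convex, and $\phi_{\lambda,\widehat G}\le\phi_{\lambda,G}$ at every signal. The transport cost thus becomes the data fidelity, and the dual potential becomes the regularizer. The proof of this fact is short. The entropic case and the comparison between different radii require separate arguments.

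\paragraph{Main contributions}
\begin{enumerate}
\item Tikhonov methods with strongly convex objectives form an essentially complete class, for both Wasserstein and Sinkhorn ambiguity (Theorem~\ref{th:dom}). For every prior and radius, one of them attains the minimax risk over all measurable maps (Theorem~\ref{th:opt}).
\item For Wasserstein ambiguity, the optimal regularizer minimizes a linear functional over a convex set (Theorem~\ref{th:program}). On a finite training set, linear programs approximate the global optimum to any fixed relative accuracy (Proposition~\ref{pr:lp}).
\item For Sinkhorn ambiguity, the variational form is also necessary. The optimal reconstruction is unique, and the excess risk of any map controls its distance from the optimum (Theorem~\ref{th:nec}).
\item A single regularizer, with only its weight adapted to the radius, is within a universal constant of \eqref{eq:dro} at every radius (Theorem~\ref{th:one}).
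\end{enumerate}

\paragraph{Organization of the paper}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:complete} contains the complete class theorem, and Section~\ref{sec:explicit} describes the optimal regularizers. Section~\ref{sec:one} treats all radii at once. Section~\ref{sec:appl} applies the results to finite training sets and to data in a subspace. The longer proofs are in the appendices.

\subsection{Related Work}
Exact optimality of \eqref{eq:tik} among all methods is known in special models. Quadratic regularization is worst-case optimal on ellipsoids \cite{melkman}. Affine estimators solve Wasserstein-robust estimation problems with Gaussian nominal laws \cite{nguyen}. For a fixed Gaussian noise law, Gribonval and Machart \cite{gribonval} showed that the posterior mean is a penalized least-squares estimator. This is the closest earlier result for general priors, and it corresponds to radius zero in our entropic model. Within the class of affine maps, Tikhonov regularization is optimal when the fidelity is weighted by the noise covariance \cite{alberti}, and can be suboptimal otherwise \cite{banert}. Optimal decoders for general model classes are characterized in \cite{gottschling}, but not in the form \eqref{eq:tik}.

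The usual links between DRO and regularization \cite{gao,source} penalize the decision rule $G$. Our regularizer penalizes the signal. Leong, O'Reilly and Soh \cite{leong} study distributionally robust regularizers on signals, using the expected value of a normalized gauge as the criterion instead of the reconstruction error. Nonconvex regularizers that keep the whole objective convex have been proposed as a design principle \cite{selesnick,goujon,shumaylov}. Here this class arises from minimax optimality. Whether Gaussian posterior means at different noise levels can share a regularizer is studied in \cite{liu}.

Our tools have the following origins. The potential \eqref{eq:pot0} is, up to a quadratic form, a function of Fitzpatrick type. Such functions are used in convex-analytic proofs of extension theorems \cite{reich,bauschke}. For fixed $\lambda$, the program in Theorem~\ref{th:program} corresponds to the dual problem of backward martingale transport, studied in finite dimensions by Kramkov and S\^irbu \cite{kramkov}. Its identification with optimal reconstruction appears to be new. The entropic proof follows the classical approach to complete classes through limits of Bayes rules \cite{wald,brown}. The resulting regularizer is related to maximum entropy on the mean \cite{gamboa}.

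\section{Robust Risk and Variational Reconstructions}\label{sec:setting}
Let $X,Y$ be real separable Hilbert spaces and $H:X\to Y$ a bounded linear operator. The prior $\mu\in P(X)$ has mean $\bar x$ and variance $D^2=\int\|x-\bar x\|^2d\mu\in(0,\infty)$. A \emph{reconstruction} is any Borel map $G:Y\to X$.

\subsection{Ambiguity Sets and Dual Potentials}
Fix an entropic parameter $\delta\ge0$. \emph{Whenever $\delta>0$, we assume that $X=\R^n$ and $Y=\R^m$.} Let $\gamma_x=\mathcal N(Hx,\frac\delta2I)$, which for $\delta=0$ is the point mass at $Hx$. The cost of replacing $\gamma_x$ by $\nu\in P(Y)$ is
\[
c_0(x,\nu)=\int\|v-Hx\|^2d\nu(v),\qquad c_\delta(x,\nu)=\delta\KL(\nu\,|\,\gamma_x)\quad(\delta>0).
\]

\begin{definition}
Let $\Omega_\eps$ be the set of Markov kernels $\pi=(\pi_x)$ from $X$ to $Y$ with $\int c_\delta(x,\pi_x)\,d\mu\le\eps$. The robust risk and the minimax risk are
\[
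I_\eps(G)=\sup_{\pi\in\Omega_\eps}\iint\|G(v)-x\|^2\,d\pi_x(v)\,d\mu(x),\qquad V(\eps)=\inf_G I_\eps(G).
\]
\end{definition}

For $\delta=0$ this is \eqref{eq:dro}. For $\delta>0$, the cost equals $c_0$ plus $\delta$ times the negative differential entropy, up to an additive constant. Thus $\Omega_\eps$ is the conditional Sinkhorn ball of \cite[Section 6.1]{source} and \cite{wang}, up to the choice of parameters. The constant reconstruction $\bar x$ shows that $V\le D^2$.

The set $\mathcal Q$ of measures of finite cost does not depend on $x$. Each $\nu\in\mathcal Q$ has a finite second moment. Writing $\bar\nu$ for its mean and expanding the square, we get
\begin{equation}\label{eq:cost}
c_\delta(x,\nu)=\|\bar\nu-Hx\|^2+b(\nu),\qquad b(\nu)\ge0.
\end{equation}
Here $b(\nu)$ is the variance of $\nu$ if $\delta=0$, and $\delta\KL(\nu\,|\,\mathcal N(\bar\nu,\frac\delta2I))$ otherwise. For $\lambda\ge0$, the \emph{dual potential} of $G$ is
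\begin{equation}\label{eq:pot}
\phi_{\lambda,G}(x)=\sup_{\nu\in\mathcal Q}\ \int\|G(v)-x\|^2d\nu(v)-\lambda c_\delta(x,\nu).
\end{equation}
It is nonincreasing in $\lambda$, and the choice $\nu=\gamma_x$ shows that it is nonnegative. It is lower semicontinuous (lsc), being either identically infinite or a supremum of continuous functions. For $\delta=0$ it equals \eqref{eq:pot0}. For $\tau:=\lambda\delta>0$, the Gibbs variational formula gives
\begin{equation}\label{eq:gibbs}
\phi_{\lambda,G}(x)=\tau\log\int e^{\|G(v)-x\|^2/\tau}\,d\gamma_x(v).
\end{equation}

\begin{proposition}[Strong duality]\label{pr:dual}
For every reconstruction $G$ and every $\eps>0$,
\[
I_\eps(G)=\min_{\lambda\ge0}\ \lambda\eps+\int\phi_{\lambda,G}\,d\mu.
\]
\end{proposition}

This is the known duality of \cite{blanchet,source,wang}. Appendix~\ref{app:dual} gives a proof that covers discontinuous $G$ on noncompact spaces.

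\subsection{Stabilizing Regularizers}
For a proper convex lsc function $\psi$, write $\prox_\psi(z)=\argmin_u\frac12\|u-z\|^2+\psi(u)$.

\begin{definition}
Let $\lambda>0$. A regularizer $R:X\to(-\infty,\infty]$ is \emph{$\lambda$-stabilizing} if
\begin{equation}\label{eq:psi}
\psi(u)=\tfrac12\big(\lambda R(u)+\lambda\|Hu\|^2-\|u\|^2\big)
\end{equation}
is proper, convex and lsc.
\end{definition}

The regularizer need not be convex, but the objective in \eqref{eq:tik} is $(2/\lambda)$-strongly convex for every $v$. The property persists when $\lambda$ increases. Completing the square gives
\begin{equation}\label{eq:prox}
G_R(v)=\prox_\psi(\lambda H^*v).
\end{equation}
So $G_R$ is a backprojection followed by one proximal step, and it is $\lambda\|H\|$-Lipschitz. Conversely, solving \eqref{eq:psi} for $R$ shows that every map of the form \eqref{eq:prox} comes from a $\lambda$-stabilizing regularizer.

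\section{A Complete Class Theorem for Structured DRO}\label{sec:complete}
Let $\K$ be the set of pairs $(\lambda,\phi)$ such that $\lambda\ge0$, the function $\phi:X\to[0,\infty]$ is proper and lsc, and
\[
x\longmapsto\phi(x)+\lambda\|Hx\|^2-\|x\|^2\quad\text{is convex.}
\]
Each such $\phi$ bounds the error of the method that it defines.

\begin{lemma}[Error bound]\label{le:key}
Let $(\lambda,\phi)\in\K$. For every $v\in Y$, the functional $J_v(u)=\lambda\|Hu-v\|^2+\phi(u)$ has a unique minimizer $\widehat G(v)$, and
\begin{equation}\label{eq:key}
\|\widehat G(v)-x\|^2\le\phi(x)+\lambda\|v-Hx\|^2\qquad\text{for all }x\in X.
\end{equation}
\end{lemma}
\begin{proof}
The function $J_v-\|\cdot\|^2$ is proper, convex and lsc, so $J_v$ has a unique minimizer $u$. For $t\in(0,1)$,
\[
J_v(u)\le J_v\big((1-t)u+tx\big)\le(1-t)J_v(u)+tJ_v(x)-t(1-t)\|u-x\|^2.
\]
Rearranging, dividing by $t$ and letting $t\to0$ gives $\|u-x\|^2\le J_v(x)-J_v(u)$. Since $J_v(u)\ge0$, the claim follows.
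\end{proof}

We can now state the main result. The prior does not appear in it.

\begin{theorem}[Complete class]\label{th:dom}
Let $\delta\ge0$ and $\lambda>0$, and let $G$ be a reconstruction with $\phi_{\lambda,G}\not\equiv\infty$. There is a $\lambda$-stabilizing regularizer $R$ such that
\[
\phi_{\lambda,G_R}(x)\le\phi_{\lambda,G}(x)\qquad\text{for every }x\in X.
\]
For $\delta=0$ one can take $R=\phi_{\lambda,G}/\lambda$.
\end{theorem}
\begin{proof}[Proof for $\delta=0$]
Expanding the squares in \eqref{eq:pot0} gives
\begin{equation}\label{eq:affine}
\phi_{\lambda,G}(x)+\lambda\|Hx\|^2-\|x\|^2=\sup_{v\in Y}\ 2\langle\lambda H^*v-G(v),x\rangle+\|G(v)\|^2-\lambda\|v\|^2.
\end{equation}
This is a supremum of affine functions of $x$, so $(\lambda,\phi_{\lambda,G})\in\K$. Hence $R=\phi_{\lambda,G}/\lambda$ is $\lambda$-stabilizing, and Lemma~\ref{le:key} yields
\[
\|G_R(v)-x\|^2-\lambda\|v-Hx\|^2\le\phi_{\lambda,G}(x).
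\]
Take the supremum over $v$.
\end{proof}

The case $\delta>0$ is proved in Appendix~\ref{app:entropic}.

\begin{theorem}[Minimax optimality]\label{th:opt}
Let $\delta\ge0$ and $\eps>0$. There are $\lambda>0$ and a $\lambda$-stabilizing regularizer $R$ such that
\[
I_\eps(G_R)=V(\eps).
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:dual}, there are pairs $(\lambda_k,G_k)$ with $\lambda_k\eps+\int\phi_{\lambda_k,G_k}d\mu\to V(\eps)$. Increasing $\lambda_k$ slightly, we may assume that it is positive. The sequence $(\lambda_k)$ is bounded, so we may assume $\lambda_k\to\lambda_\infty\ge0$. By Theorem~\ref{th:dom}, we may also assume that $G_k$ is $\lambda_k\|H\|$-Lipschitz.

The kernel $(\gamma_x)$ belongs to $\Omega_\eps$, so the risks of the $G_k$ under it are bounded. With the Lipschitz bound, this shows that $G_k(0)$ is bounded. A diagonal argument gives a subsequence that converges weakly at every point of a countable dense subset of $Y$, and hence at every point. The limit $G$ is $\lambda_\infty\|H\|$-Lipschitz.

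Weak lower semicontinuity of the norm and Fatou's lemma, applied to each $\nu$ in \eqref{eq:pot}, give $\phi_{\lambda_\infty,G}\le\liminf_k\phi_{\lambda_k,G_k}$. A second application of Fatou's lemma gives
\[
\lambda_\infty\eps+\int\phi_{\lambda_\infty,G}\,d\mu\le V(\eps).
\]
If $\lambda_\infty>0$, apply Theorem~\ref{th:dom} to $G$ and use Proposition~\ref{pr:dual}. If $\lambda_\infty=0$, then $G$ is optimal and equal to a constant $u_0$. Take $R=0$ at $u_0$ and $R=\infty$ elsewhere, which is $\lambda$-stabilizing for every $\lambda>0$.
\end{proof}

\subsection{Joint Perturbations and General Reference Measures}
In this subsection $\delta=0$.

\begin{remark}[Perturbations in $P(X\times Y)$]
Standard Wasserstein DRO also lets the adversary move the signal. Its dual potential at $(x,Hx)$, with multiplier $1+\lambda>1$, is
\[
\sup_{u,v}\ \|G(v)-u\|^2-(1+\lambda)\big(\|u-x\|^2+\|v-Hx\|^2\big)=\frac{1+\lambda}{\lambda}\,\phi_{\lambda,G}(x),
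\]
as one sees by maximizing over $u$ first. Theorem~\ref{th:dom} therefore applies to this model, with the same regularizer.
\end{remark}

If the reference pairs $(x,y)$ are noisy, or come from a nonlinear operator, the dual in \cite[Section 3.1]{source} involves
\[
\Phi_{\lambda,G}(x,y)=\sup_{v\in Y}\ \|G(v)-x\|^2-\lambda\|v-y\|^2.
\]
Domination then holds with a regularizer on pairs.

\begin{proposition}[Regularizers on pairs]
Let $\lambda>0$ and $\Phi_{\lambda,G}\not\equiv\infty$. The functional $J_v(x,y)=\lambda\|y-v\|^2+\Phi_{\lambda,G}(x,y)$ is convex. The first components of all its minimizing sequences converge to the same point $\widehat G(v)$. The map $\widehat G$ is Borel, and $\Phi_{\lambda,\widehat G}\le\Phi_{\lambda,G}$.
\end{proposition}
\begin{proof}
We have $J_v\ge0$, and $J_v(x,y)-\|x\|^2$ is convex by the expansion used in \eqref{eq:affine}. Hence
\[
t(1-t)\|x-x'\|^2\le tJ_v(x,y)+(1-t)J_v(x',y')-\inf J_v,\qquad t\in(0,1).
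\]
The choice $t=1/2$ gives the convergence claim. Letting $(x',y')$ follow a minimizing sequence, dividing by $t$ and letting $t\to0$ gives $\|x-\widehat G(v)\|^2\le J_v(x,y)$. This is the asserted domination. Finally, fix a countable dense subset of the graph of the finite part of $\Phi_{\lambda,G}$. Choosing the first $1/k$-minimizer of $J_v$ from this set expresses $\widehat G$ as a pointwise limit of Borel maps.
\end{proof}

\section{Explicit Representations of the Optimal Regularizer}\label{sec:explicit}

\subsection{Wasserstein Ambiguity}
Training a regularizer robustly involves three nested problems, over the regularizer, the perturbation and the reconstructed signal. They reduce to one convex problem.

\begin{theorem}[Convex program for the regularizer]\label{th:program}
Let $\delta=0$ and $\eps>0$. Then
\begin{equation}\label{eq:program}
V(\eps)=\min_{(\lambda,\phi)\in\K}\ \lambda\eps+\int\phi\,d\mu.
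\end{equation}
For every $(\lambda,\phi)\in\K$, the reconstruction $\widehat G$ of Lemma~\ref{le:key} satisfies $I_\eps(\widehat G)\le\lambda\eps+\int\phi\,d\mu$. In particular, every minimizer of \eqref{eq:program} defines a minimax reconstruction.
\end{theorem}
\begin{proof}
Integrating \eqref{eq:key} gives the risk bound, so the objective is at least $V(\eps)$ on $\K$. Let $G$ be optimal, as provided by Theorem~\ref{th:opt}, and let $\lambda$ be its multiplier in Proposition~\ref{pr:dual}. By \eqref{eq:affine}, which also holds for $\lambda=0$, the pair $(\lambda,\phi_{\lambda,G})$ belongs to $\K$. Its objective value is $V(\eps)$.
\end{proof}

The objective in \eqref{eq:program} is linear, and the constraints are jointly convex in $(\lambda,\phi)$. The program asks for the nonnegative regularizer that is smallest on the data, subject to making the Tikhonov functional sufficiently convex. It uses only clean signals and the forward operator.

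\subsection{Sinkhorn Ambiguity}
For $\tau=\lambda\delta>0$ and a nonzero Borel measure $\omega$ on $\R^n$, put
\[
\Lambda_\omega(p)=\frac\tau2\log\int\exp\Big(\frac{2\langle p,x\rangle+\|x\|^2-\lambda\|Hx\|^2}{\tau}\Big)\,d\omega(x).
\]
This function is convex by H\"older's inequality and lsc by Fatou's lemma. We denote its convex conjugate by $\Lambda_\omega^*$.

\begin{lemma}[Self-consistent means are proximal]\label{le:mean}
Let $u\in X$ and $v\in Y$. Suppose that the measure
\[
\exp\Big(\frac{\|u-x\|^2-\lambda\|v-Hx\|^2}{\tau}\Big)\,d\omega(x)
\]
is finite and, after normalization, has mean $u$. Then $u=\prox_{\Lambda_\omega^*}(\lambda H^*v)$.
\end{lemma}
\begin{proof}
Let $p=\lambda H^*v-u$. Up to a factor independent of $x$, the displayed density is the integrand of $\Lambda_\omega(p)$. Thus $\Lambda_\omega(p)$ is finite, and Jensen's inequality gives $\Lambda_\omega(q)\ge\Lambda_\omega(p)+\langle q-p,u\rangle$ for every $q$. So $u\in\partial\Lambda_\omega(p)$, or equivalently $\lambda H^*v-u\in\partial\Lambda_\omega^*(u)$. This is the optimality condition for the proximal map.
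\end{proof}

The next theorem shows that, for $\delta>0$, there is no other way to be optimal than to be variational. Write $\eps_{\max}=\int\|Hx-H\bar x\|^2d\mu$.

\begin{theorem}[Necessity of the variational form]\label{th:nec}
Let $\delta,\eps>0$, and let $G^*=G_R$ be given by Theorem~\ref{th:opt}.
\begin{enumerate}[label=\roman*)]
\item There is $\rho\in P(Y)$ with a positive Lebesgue density such that every reconstruction $G$ satisfies
\begin{equation}\label{eq:pyth}
\int\|G-G^*\|^2\,d\rho\le I_\eps(G)-V(\eps).
\end{equation}
Thus $G^*$ is the only minimax reconstruction up to null sets. Every minimizing sequence converges to it in Lebesgue measure on bounded sets.
\item If $\eps\ge\eps_{\max}$, then $G^*\equiv\bar x$. Otherwise, let $\lambda$ be a multiplier of $G^*$ in Proposition~\ref{pr:dual}. Then $\lambda>0$, and $G^*$ is generated by the regularizer
\[
R^*(u)=\frac{2\Lambda_\omega^*(u)+\|u\|^2}{\lambda}-\|Hu\|^2,\qquad d\omega=e^{-\phi_{\lambda,G^*}/\tau}\,d\mu.
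\]
\end{enumerate}
\end{theorem}
\begin{proof}
Identify each kernel with the joint law of $(x,v)$. Then $\Omega_\eps$ is a relative entropy ball intersected with a marginal constraint, so it is convex and weakly compact. For $G\in C_b(Y;X)$, the risk $\E_\pi\|G(v)-x\|^2$ is convex and continuous in $G$. It is also affine and weakly continuous in $\pi$, because the fixed marginal $\mu$ makes the integrand uniformly integrable.

Sion's theorem \cite{sion} allows one to exchange infimum and supremum for a separately continuous convex-concave function on two convex sets, one of which is compact. It gives $\pi^*\in\Omega_\eps$ with
\begin{equation}\label{eq:lf}
\inf_{G\in C_b}\E_{\pi^*}\|G(v)-x\|^2\ge V(\eps).
\end{equation}
Let $\rho$ be the law of $v$ under $\pi^*$. Since $C_b$ is dense in $L^2(\rho;X)$, the left side is the risk of the posterior mean. The risk of $G^*$ under $\pi^*$ is at most $V(\eps)$. Consequently
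\begin{equation}\label{eq:post}
G^*(v)=\E_{\pi^*}[x\,|\,v]\quad\rho\text{-a.e.},\qquad \E_{\pi^*}\|G^*(v)-x\|^2=V(\eps).
\end{equation}
Orthogonality of the conditional expectation now gives \eqref{eq:pyth}. It remains to identify $\pi^*$.

If $\eps\ge\eps_{\max}$, the constant kernel $\gamma_{\bar x}$ belongs to $\Omega_\eps$. Its posterior mean has risk $D^2$, so it satisfies \eqref{eq:lf} and we may use it as $\pi^*$. Then $\rho$ is Gaussian, and $G^*\equiv\bar x$ by continuity.

Let $\eps<\eps_{\max}$, and write $\phi=\phi_{\lambda,G^*}$. Suppose that $\lambda=0$. Taking a fixed $\nu$ in \eqref{eq:pot} gives $V(\eps)=\int\phi\,d\mu\ge D^2$. By \eqref{eq:post}, this forces $\E_{\pi^*}[x\,|\,v]=\bar x$. Then $\E_{\pi^*}[v\,|\,x]$ is uncorrelated with $Hx$, and \eqref{eq:cost} gives the contradiction
\[
\eps\ge\E_{\pi^*}\big\|\E_{\pi^*}[v\,|\,x]-Hx\big\|^2\ge\eps_{\max}.
\]
Hence $\lambda>0$. By \eqref{eq:gibbs}, the formula $d\tilde\pi_x=e^{(\|G^*(v)-x\|^2-\phi(x))/\tau}d\gamma_x$ defines a probability measure for $\mu$-a.e.\ $x$. Moreover,
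\[
\tau\int\KL(\pi_x^*\,|\,\tilde\pi_x)\,d\mu=\lambda\int c_\delta(x,\pi_x^*)\,d\mu-V(\eps)+\int\phi\,d\mu\le0.
\]
Thus $\pi^*=\tilde\pi$, and $\rho$ has a positive density. By Bayes' formula and \eqref{eq:post}, Lemma~\ref{le:mean} applies to $u=G^*(v)$ for almost every $v$. The identity $G^*(v)=\prox_{\Lambda_\omega^*}(\lambda H^*v)$ extends to all $v$ by continuity, and \eqref{eq:psi} gives $R^*$.
\end{proof}

The formula for $\omega$ is implicit, but $\omega$ is always a reweighting of the prior. For $N$ training signals, the optimum over all measurable maps is therefore determined by $N$ weights and one multiplier.

\section{One Regularizer for All Ambiguity Radii}\label{sec:one}
So far the regularizer depends on $\eps$. In classical regularization theory it is fixed, and only its weight changes with the noise level. This restriction costs at most a constant factor.

\begin{theorem}[One regularizer for all radii]\label{th:one}
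Let $\delta=0$. Let $H:X\to Y$ be continuous, not necessarily linear, with $\int\|Hx\|^2d\mu<\infty$. There is a proper regularizer $R:X\to[0,\infty]$, whose sublevel sets are finite, with the following property. For every $\eps>0$ there is $\alpha>0$ such that every Borel selection
\[
G(v)\in\argmin_{u\in X}\ \|Hu-v\|^2+\alpha R(u)
\]
satisfies $\sqrt{I_\eps(G)}\le200\sqrt{V(\eps)}$.
\end{theorem}

Finite sublevel sets ensure that minimizers and Borel selections exist. The proof is in Appendix~\ref{app:one}. The difficulty is that a signal favored at a high noise level remains favored at all lower levels, where an adversary can use it as a decoy. We correct each such signal through all finer scales. The constant is not optimized, but some loss is unavoidable.

\begin{example}[The constant exceeds one]
Let $X=\R^2$ and $H(a,b)=a$, and let $\mu$ be uniform on $(-1,0)$, $(1,0)$ and $z=(0,1)$. Then $\bar x=(0,1/3)$ and $D^2=8/9$. The reconstruction $v\mapsto(v,1-|v|)$ shows that $V(\eps)\le2\eps$.

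Let $u$ be a global minimizer of $R$. For every $\alpha$ we may select $G(Hu)=u$. For large $\eps$, the adversary can send all measurements to $Hu$, causing risk $D^2+\|u-\bar x\|^2$. A bound $I_\eps(G)\le\frac98V(\eps)$ thus forces $\|u-\bar x\|\le1/3$. Since $\|z-\bar x\|=2/3$, this implies $u\ne z$ and $\|u-z\|\ge2|Hu-Hz|$. For small $\eps$, sending part of the mass at $Hz$ to $Hu$ now causes risk at least $4\eps\ge2V(\eps)$. So the constant in Theorem~\ref{th:one} cannot be lowered to $\sqrt{9/8}$.
\end{example}

\section{Applications to Inverse Problems}\label{sec:appl}
We return to linear $H$ and take $\delta=0$.

\subsection{Global Training on a Finite Data Set}
Let $\mu$ be uniform on $x_1,\dots,x_N$, and put $q_{ij}=\|x_i-x_j\|^2-\lambda\|Hx_i-Hx_j\|^2$. For an integer $k\ge2$, consider the linear program
\begin{equation}\label{eq:lp}
\min_{\lambda\ge0,\ t\in\R_+^N}\ \lambda\eps+\frac1N\sum_it_i
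\quad\text{s.t.}\quad
(k-1)\sum_{a=1}^kt_{i_a}\ge\sum_{a<b}q_{i_ai_b}\quad\text{for all }i_1,\dots,i_k.
\end{equation}
It has $N+1$ variables and $N^k$ constraints besides nonnegativity, whatever the dimensions of $X$ and $Y$. The discretization follows the one used for quadratic optimization over the simplex in \cite{bomze}.

\begin{proposition}[Approximation by linear programs]\label{pr:lp}
Let $(\lambda,t)$ solve \eqref{eq:lp}, and define, with $\min\emptyset=\infty$,
\[
\phi(u)=\min\Big\{\sum_ip_it_i-\frac12\sum_{i,j}p_ip_jq_{ij}:\ p\ge0,\ \sum_ip_i=1,\ \sum_ip_ix_i=u\Big\}.
\]
Then $(\lambda,\phi)\in\K$, and the reconstruction of Lemma~\ref{le:key} satisfies $I_\eps(\widehat G)\le\frac{k}{k-1}V(\eps)$. Each value $\widehat G(v)$ is found by a convex quadratic program in $p$.
\end{proposition}
\begin{proof}
Let $Q(x)=\lambda\|Hx\|^2-\|x\|^2$. For a probability vector $p$ and $u=\sum_ip_ix_i$,
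\begin{equation}\label{eq:var}
-\frac12\sum_{i,j}p_ip_jq_{ij}=\sum_ip_iQ(x_i)-Q(u).
\end{equation}
Hence $\phi+Q$ is polyhedral and convex. The identity also shows that the Tikhonov objective, written in $p$, is $\|\sum_ip_ix_i\|^2$ plus an affine function. Averaging the constraints of \eqref{eq:lp} over independent indices with law $p$ gives $\phi\ge0$. Since $\phi(x_i)\le t_i$, Theorem~\ref{th:program} bounds $I_\eps(\widehat G)$ by the value of \eqref{eq:lp}.

Now let $(\lambda^*,\phi^*)$ solve \eqref{eq:program}, and form $Q$ and $q$ with $\lambda^*$. Apply Jensen's inequality to $\phi^*+Q$ at the barycenter of $x_{i_1},\dots,x_{i_k}$. Using $\phi^*\ge0$ and \eqref{eq:var}, we obtain $k\sum_a\phi^*(x_{i_a})\ge\sum_{a<b}q_{i_ai_b}$. So $\lambda^*$ and $t_i=\frac k{k-1}\phi^*(x_i)$ are feasible for \eqref{eq:lp}, with value at most $\frac k{k-1}V(\eps)$.
\end{proof}

\subsection{Data in a Subspace}
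In \cite[Section 6.2]{source}, a matrix trained on Gaussian signals from a subspace is observed to have the dimension of that subspace as its effective rank. The corresponding Wasserstein problem can be solved over all nonlinear maps.

Let $\mu$ be supported on a finite-dimensional subspace $E$ on which $H$ is injective. Let $(\sigma_j,e_j,f_j)$ be a singular system of $H|_E$. Suppose that the coordinates $\langle x,e_j\rangle$ are independent and centered, with variances $s_j^2$. This includes isotropic Gaussians on $E$. Put $\phi(x)=\sum_j(1-\lambda\sigma_j^2)_+\langle x,e_j\rangle^2$ on $E$, and $\phi=\infty$ elsewhere. Then $(\lambda,\phi)\in\K$, and
\[
\widehat G(v)=\sum_j\min\{\sigma_j^{-1},\lambda\sigma_j\}\langle v,f_j\rangle e_j,\qquad
I_\eps(\widehat G)\le\lambda\eps+\sum_j(1-\lambda\sigma_j^2)_+s_j^2.
\]
Conversely, let the adversary erase the $j$th measurement coordinate with probability $p_j$, independently of $x$. This costs $\sum_jp_j\sigma_j^2s_j^2$ and forces risk at least $\sum_jp_js_j^2$ on every reconstruction. By linear programming duality, the best lower and upper bounds coincide.

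For the minimizing $\lambda$, the map $\widehat G$ is therefore minimax. It has rank $\dim E$ if $\lambda>0$. It inverts the well-measured modes exactly and backprojects the others. The same filter is the noise-free case of a formula conjectured in \cite{krainovic} for linear estimators under norm-bounded perturbations.

\section{Conclusion}
For linear inverse problems with robustly perturbed clean measurements, no measurable reconstruction outperforms the best Tikhonov method with a strongly convex objective. Under Wasserstein ambiguity, the optimal regularizer is a dual potential and solves a convex program. Under Sinkhorn ambiguity, every optimal reconstruction is variational. Under these risks, an advantage of an end-to-end network over a learned regularizer must therefore come from the parametrization or the training.

The results have limits. The regularizers depend on the forward operator, may take the value $\infty$, and need not be cheap to evaluate. The regularizer of Theorem~\ref{th:one} does not give a convex objective. For an empirical prior, our statements concern the training objective and give no generalization bound. Natural next questions are the best constant in Theorem~\ref{th:one}, and which other structured ambiguity sets admit a complete class of variational methods.

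\appendix
\section{Proof of Proposition~\ref{pr:dual}}\label{app:dual}
\begin{proof}
Inserting $\nu=\pi_x$ in \eqref{eq:pot} and integrating gives $I_\eps(G)\le\lambda\eps+\int\phi_{\lambda,G}d\mu$ for every $\lambda\ge0$. For the converse, we may assume $I_\eps(G)<\infty$. Since the cost is convex in $\nu$, the function $t\mapsto I_t(G)$ is concave on $[0,\infty)$. It is also nonnegative and nondecreasing. It is therefore finite everywhere, and has a supergradient $\lambda\ge0$ at $\eps$.

Constant kernels show that $G\in L^2(\nu;X)$ for every $\nu\in\mathcal Q$. The functions $h_\nu(x)$ under the supremum in \eqref{eq:pot} are thus continuous and $\mu$-integrable. By the Lindel\"of property, a countable family $h_{\nu_1},h_{\nu_2},\dots$ has the same supremum. The kernel that chooses, at each $x$, the first maximizer among $\nu_1,\dots,\nu_N$ has some finite cost $t$. Hence
\[
\int\max_{i\le N}h_{\nu_i}\,d\mu\le I_t(G)-\lambda t\le I_\eps(G)-\lambda\eps.
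\]
Monotone convergence finishes the proof.
\end{proof}

For $\delta=0$, this argument uses only that $H$ is continuous and $\int\|Hx\|^2d\mu<\infty$.

\section{Proof of Theorem~\ref{th:dom} for Sinkhorn Ambiguity}\label{app:entropic}
We use Moreau's characterization \cite{moreau}: a map $P:\R^n\to\R^n$ is the proximal map of a proper convex lsc function if and only if it is nonexpansive and is the gradient of a convex function.

\begin{proof}
Let $\tau=\lambda\delta>0$, and for a reconstruction $A$ put
\[
F(A,x)=\int e^{\|A(v)-x\|^2/\tau}\,d\gamma_x(v)\in[1,\infty].
\]
By \eqref{eq:gibbs} and \eqref{eq:prox}, we must find a proximal map $P$ with $F(P\circ\lambda H^*,\cdot)\le F(G,\cdot)$. The functional $F$ is convex in $A$. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
F(A,x)\le\liminf_kF(A_k,z_k)\qquad\text{if $A_k\to A$ a.e.\ and $z_k\to x$.}
\end{equation}
Choose points $x_i$ with $a_i:=F(G,x_i)<\infty$ such that the pairs $(x_i,a_i)$ are dense in the graph of the finite part of $F(G,\cdot)$.

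\emph{Step 1: a minimax problem on finitely many signals.} Fix $N$. Let $\mathcal F$ be the convex set of reconstructions $A$ with $F(A,x_i)<\infty$ for $i\le N$, and let
\[
t=\inf_{A\in\mathcal F}\ \max_{i\le N}F(A,x_i)/a_i.
\]
The choice $A=G$ gives $t\le1$. A minimizing sequence is bounded in $L^2(\gamma_{x_1};X)$. By weak compactness and Mazur's lemma, suitable convex combinations of its tails converge almost everywhere. By convexity and \eqref{eq:fatou}, their limit $A_N$ attains $t$.

The convex set
\[
\{z\in\R^N:\ \text{some $A\in\mathcal F$ satisfies $F(A,x_i)/a_i\le z_i$ for all $i\le N$}\}
\]
is disjoint from $(-\infty,t)^N$. A separating hyperplane gives a probability vector $w$ such that
\[
\sum_{i\le N}w_iF(A,x_i)/a_i\ge t\qquad\text{for every }A\in\mathcal F.
\]
At $A=A_N$ the sum is at most $t$, so $A_N$ minimizes it over $\mathcal F$.

\emph{Step 2: the minimizer is proximal.} Up to a positive constant, the sum equals $\int h_v(A(v))\,dv$, where
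\[
h_v(u)=\sum_{i\le N}\frac{w_i}{a_i}\exp\Big(\frac{\|u-x_i\|^2-\lambda\|v-Hx_i\|^2}{\tau}\Big).
\]
The function $h_v$ is smooth, strictly convex and coercive. Its first-order condition is the hypothesis of Lemma~\ref{le:mean}, for the measure $\omega$ with masses $w_i/a_i$ at the points $x_i$. Its minimizer is therefore $P_N(\lambda H^*v)$, where $P_N=\prox_{\Lambda_\omega^*}$ does not depend on $v$.

Replacing $A_N$ by this continuous map on a bounded ball keeps it in $\mathcal F$. The replacement strictly lowers the sum unless the two maps agree almost everywhere on the ball. Hence $A_N=P_N\circ\lambda H^*$ almost everywhere, and
\begin{equation}\label{eq:finite}
F(P_N\circ\lambda H^*,x_i)\le a_i,\qquad i\le N.
\end{equation}

\emph{Step 3: passage to all signals.} The maps $P_N$ are nonexpansive, so \eqref{eq:finite} for $i=1$ bounds $P_N(0)$ uniformly in $N$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a nonexpansive map $P$. Write $P_N=\nabla\Psi_N$ with $\Psi_N$ convex and $\Psi_N(0)=0$. Along the subsequence, $\Psi_N$ converges to a convex function with gradient $P$. Thus $P$ is a proximal map.

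By \eqref{eq:fatou} and \eqref{eq:finite}, we have $F(P\circ\lambda H^*,x_i)\le a_i$ for every $i$. If $F(G,x)<\infty$, approximate $(x,F(G,x))$ by pairs $(x_i,a_i)$. One more use of \eqref{eq:fatou} gives $F(P\circ\lambda H^*,x)\le F(G,x)$.
\end{proof}

\section{Proof of Theorem~\ref{th:one}}\label{app:one}
\begin{proof}
Write $d(x,z)=\|Hx-Hz\|$. As an infimum of concave functions, $V$ is concave. It is also nonnegative and nondecreasing. For large $\eps$ it equals $D^2$, because the adversary can make $v$ constant. So $V$ is positive and continuous on $(0,\infty)$, and $V(\eps)/\eps$ is nonincreasing.

\emph{Step 1: scales.} Let $\mathcal J$ consist of $0$ and all integers $k\ge1$ for which $\sqrt{V(\eps)}\le5^{-k}D$ for some $\eps>0$. This is a finite or infinite initial segment of the nonnegative integers, and all scales below belong to it. For $k\ge1$, let $\eps_k$ be the largest such radius, so that $\sqrt{V(\eps_k)}=5^{-k}D$. Put
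\[
r_k=\tfrac{10}{9}\,5^{-k}D,\qquad L_0=0,\qquad L_k=r_k/\sqrt{\eps_k}\quad(k\ge1).
\]
The sequence $(L_k)$ is nondecreasing.

For $k\ge1$ we have $V(\eps_k)<r_k^2$. Appendix~\ref{app:dual} therefore gives $(\lambda_k,G_k)$ with $\lambda_k\eps_k+\int\phi_{\lambda_k,G_k}d\mu\le r_k^2$. Let $f_k=\sqrt{\phi_{\lambda_k,G_k}}$. Then $\|f_k\|_{L^2(\mu)}\le r_k$ and $\sqrt{\lambda_k}\le L_k$. Comparing both $x$ and $z$ with $G_k(Hz)$ yields
\begin{equation}\label{eq:stab}
\|x-z\|\le f_k(x)+f_k(z)+L_kd(x,z)\qquad\text{for all }x,z\in X.
\end{equation}
The norm bound and \eqref{eq:stab} also hold for $f_0=\|\cdot-\bar x\|$. Define $g_k=\sup_{l\ge k}3^{l-k}f_l$. Then \eqref{eq:stab} holds with $g_k$ in place of $f_k$, and
\[
g_{k+1}\le\tfrac13g_k,\qquad \|g_k\|_{L^2(\mu)}^2\le\sum_{j\ge0}\big(\tfrac9{25}\big)^jr_k^2=\big(\tfrac54r_k\big)^2.
\]

\emph{Step 2: points that are safe at all finer scales.} Let $S_j$ be the set of $u\in X$ such that
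\begin{equation}\label{eq:safe}
\|u-z\|\le6\big(g_k(z)+L_kd(u,z)+\tfrac14r_k\big)\qquad\text{for all $z\in X$ and all $k\ge j$.}
\end{equation}
These sets increase with $j$. We claim that whenever $g_j(x)<\infty$, there is $u\in S_j$ with
\begin{equation}\label{eq:near}
L_jd(x,u)\le g_j(x).
\end{equation}

The construction resembles the proof of Ekeland's principle \cite{ekeland}, with a new functional at each step. Starting from $x_{j-1}=x$, choose $x_k$ for $k\ge j$ so that
\begin{equation}\label{eq:choice}
g_k(x_k)+L_kd(x_{k-1},x_k)\le\min\Big\{g_k(x_{k-1}),\ \inf_z\big[g_k(z)+L_kd(x_{k-1},z)\big]+\tfrac14r_k\Big\}.
\end{equation}
Either $x_{k-1}$ itself or an approximate minimizer is a valid choice. Put $b_k=g_k(x_k)<\infty$. The second bound in \eqref{eq:choice} and the triangle inequality give
\begin{equation}\label{eq:local}
b_k\le g_k(z)+L_kd(x_k,z)+\tfrac14r_k\qquad\text{for all }z.
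\end{equation}
The first bound and \eqref{eq:stab} give
\[
b_{k+1}+L_{k+1}d(x_k,x_{k+1})\le g_{k+1}(x_k)\le\tfrac13b_k,\qquad\|x_{k+1}-x_k\|\le\tfrac23b_k.
\]
Let $u$ be the limit of the sequence, or its last term if $\mathcal J$ is finite. Sum the geometric series, using that $(L_k)$ is nondecreasing and $H$ is continuous. This gives
\[
\|u-x_k\|\le b_k,\qquad L_kd(u,x_k)\le\tfrac12b_k\qquad(k\ge j).
\]
Let $B$ denote the expression in parentheses in \eqref{eq:safe}. By \eqref{eq:local} we have $b_k\le B+b_k/2$, so $b_k\le2B$. Then \eqref{eq:stab} gives
\[
\|u-z\|\le b_k+\|x_k-z\|\le\tfrac52b_k+g_k(z)+L_kd(u,z)\le6B.
\]
Hence $u\in S_j$. Also $L_jd(x,u)\le L_jd(x,x_j)+b_j/2\le g_j(x)$ by \eqref{eq:choice}, which proves the claim.

\emph{Step 3: the regularizer.} The sets $S_j$ are nonempty, and \eqref{eq:near} gives $\|d(\cdot,S_j)\|_{L^2(\mu)}\le\frac54\sqrt{\eps_j}$ for $j\ge1$. By separability and dominated convergence, there are nonempty finite sets $A_0\subset A_1\subset\cdots$ with $A_j\subset S_j$ and
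\begin{equation}\label{eq:net}
\|d(\cdot,A_j)\|_{L^2(\mu)}\le\tfrac32\sqrt{\eps_j}\qquad(j\ge1).
\end{equation}
Define
\[
\kappa_0=1,\qquad \kappa_l=4\kappa_{l-1}\big(1+\diam(A_l)/r_l\big)^2,\qquad R(u)=\min\{\kappa_l:u\in A_l\},
\]
where diameters are taken in the norm of $X$ and $\min\emptyset=\infty$. The sublevel sets of $R$ are finite.

\emph{Step 4: the risk.} Given $\eps>0$, choose $k\in\mathcal J$ with $5^{-k-1}D<\sqrt{V(\eps)}\le5^{-k}D$. If $k=0$, choose $\eps_0\ge\eps$ so large that the bound \eqref{eq:net} also holds for $j=0$. In all cases $\eps\le\eps_k$ and $L_k\sqrt{\eps_k}\le r_k$. Set $\alpha=\eps_k/(4\kappa_k)$.

Fix $x$ and $v$, let $a\in A_k$ minimize $d(x,\cdot)$, and put
\[
T=d(x,A_k)+\|v-Hx\|+\tfrac12\sqrt{\eps_k}.
\]
Comparison with $a$ shows that every Tikhonov minimizer $u$ satisfies $\|Hu-v\|^2+\alpha R(u)\le T^2$.

If $u\in A_k$, we apply \eqref{eq:safe} to $u$, with $z=x$ and $d(u,x)\le T+\|v-Hx\|$. Otherwise $R(u)=\kappa_l$ for some $l>k$. In that case
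\[
T^2\ge\alpha\kappa_l\ge\eps_k\big(\diam(A_l)/r_l\big)^2,
\]
so $\|u-a\|\le\diam(A_l)\le r_kT/\sqrt{\eps_k}$. We then apply \eqref{eq:safe} to $a$, with $d(a,x)\le T$. In both cases
\[
\|u-x\|\le6\Big(g_k(x)+L_k\big(T+\|v-Hx\|\big)+\tfrac14r_k\Big)+\frac{r_kT}{\sqrt{\eps_k}}.
\]
Under any kernel in $\Omega_\eps$, \eqref{eq:net} gives $\|T\|_{L^2}\le3\sqrt{\eps_k}$. By Minkowski's inequality,
\[
\sqrt{I_\eps(G)}\le6\big(\tfrac54+4+\tfrac14\big)r_k+3r_k=40\cdot5^{-k}D<200\sqrt{V(\eps)}.\qedhere
\]
\end{proof}

\end{document}
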